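# BOOSTING WITH EARLY STOPPING: A SHORT PROOF OF CONSISTENCY

Claude

*Autonomous unpublished manuscript*

Boosting builds an additive classifier by greedily reducing an empirical risk, and it is stopped early to avoid overfitting. Zhang and Yu proved that, for five standard convex losses and a bounded symmetric family of basis functions, its expected risk tends to the infimum of the risk over the linear span. Their theorem requires step-size limits that are square summable but not summable, and summable optimization errors. The stopping time must tend to infinity, while the 1-norm of the estimator grows slowly relative to the Rademacher complexity of the basis.

This paper gives a short, self-contained proof of that theorem at full strength. We write the current iterate as a convex combination of a reference function and of steps taken backward from the iterate. One application of Jensen's inequality then gives a recursion that telescopes, and the risk functional is never differentiated. Under the second-derivative condition of Zhang and Yu, the same argument also gives their bounds on the rate of convergence.

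**1. Introduction.** We study the greedy stagewise form of boosting [6, 7], in which each iteration adds a small multiple of one basis function to the current estimator. The main theorem of Zhang and Yu ([19], Theorem 3.1) says that this procedure is consistent for five standard losses, provided that the step-sizes are suitably restricted and the iteration is stopped neither too early nor too late. Our purpose is to simplify its proof. Consistency theorems for related procedures, under different conditions on the loss and the stopping rule, can be found in [2, 4, 8, 15].

The theorem has a statistical part and a numerical part. The statistical part is a standard uniform convergence bound. The difficulty lies in the numerical part: the empirical risk must come down to that of any fixed reference function, uniformly over all samples, although the iterates are not confined to a bounded set.

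In [19] this is done by the averaging method of [1, 9, 18]. The iterate and the reference function are expanded in a common finite family. Taylor expansions of the objective are averaged over the coefficients, and the result is compared with the gradient inequality. The recursion obtained for the positive part of the risk gap is solved by estimating products with integrals. To apply it, the risk is composed with an auxiliary function, and the second derivative of the composition is bounded separately for each loss.

The shortest earlier treatment of the numerical part that we know is Temlyakov's ([16], Theorem 3.1), for greedy expansions with prescribed coefficients in a Banach space. It uses one lemma to bound the Fréchet derivative from below by the gap and another to control the linearization error. It then expands a product and uses the divergence of the series of step-sizes divided by their partial sums. The analysis of gradient boosting in [3] also passes through gradients or subgradients, as does the analysis in [5] of algorithms that use only function values.

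Our argument looks at the worst step instead of the best one. Convexity alone shows that some basis step *raises* the risk in proportion to the gap. If second differences are small, the opposite step lowers the risk by almost as much. Once the gap is multiplied by the accumulated step-size, this inequality telescopes. No gradient, Taylor expansion of the risk, distinction by the sign of the gap, or product estimate is needed. The loss enters through one scalar inequality, which replaces the second-derivative computations for the composed risks.

Several ingredients are borrowed.

- The division into two parts, and the comparison with a reference function at a growing 1-norm distance, come from [19].
- Lemma 1.1 of [16] combines a second difference with the gradient inequality at a backward point, and is the closest precursor of our step. The proof of Theorem 5.2 there weights the gap by a power of the accumulated step-size, for a different algorithm.
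- Bounding the curvature of a boosting loss by the loss itself appears in [14]. Finite differences replace derivatives in [13], for another algorithm and under a weak learning assumption.
- The statistical part is the Rademacher argument of [10], also used in [19]. We claim nothing new there, and include its proof for completeness.

Sections 2 and 3 give the procedure and the results. Section 4 proves the numerical and uniform convergence bounds, and Section 5 combines them. The five losses are checked in Section A.1.

**2. The boosting procedure.** Let $S$ be a nonempty set of real-valued basis functions. For $f\in\operatorname{span}(S)$, put

$$\|f\|_1=\inf\Big\{\sum_i|w_i| : f=\sum_i w_ig_i,\ g_i\in S\Big\},$$

where the sums are finite. Given a loss $\phi$ and an i.i.d. sample $Z_i=(X_i,Y_i)$, $i=1,\dots,m$, distributed as $(X,Y)$, the true and empirical risks are

$$Q(f)=E\,\phi(Yf(X)),\qquad \hat Q(f)=\frac1m\sum_{i=1}^m\phi(Y_if(X_i)).$$

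As in [19], the accuracy of a greedy step is measured on the scale of an increasing auxiliary function $\psi$, which may be the identity.

ALGORITHM 2.1 (Greedy boosting). Fix $f_0\in\operatorname{span}(S)$, tolerances $\varepsilon_k\ge0$, and closed sets $\Lambda_k\subset\mathbb R$ with $0\in\Lambda_k=-\Lambda_k$. For $k=0,1,\dots$, choose $\alpha_k\in\Lambda_k$ and $g_k\in S$ so that $f_{k+1}=f_k+\alpha_kg_k$ satisfies

$$\psi(\hat Q(f_{k+1}))\le\psi(\hat Q(f_k+\alpha g))+\varepsilon_k\qquad\text{for all }\alpha\in\Lambda_k,\ g\in S.\tag{1}$$

We write $h_k=\sup\Lambda_k$, which will always be finite. Thus $h_k\in\Lambda_k$ and $|\alpha_k|\le h_k$. For consistency we require

$$\sum_k h_k=\infty,\qquad\sum_k h_k^2<\infty,\qquad\sum_k\varepsilon_k<\infty.\tag{2}$$

**3. Assumptions and main results.** We first list the conditions on the loss and on the data, and then state the two theorems.

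3.1. *Assumptions on the loss.*

ASSUMPTION 3.1. The loss $\phi:\mathbb R\to[0,\infty)$ is convex, and the following conditions hold.

(i) For each $H<\infty$ there is a constant $C\ge 0$ such that

$$\phi(a+u)+\phi(a-u)-2\phi(a)\le Cu^2(1+\phi(a))\qquad\text{for all }a\in\mathbb R,\ |u|\le H.\tag{3}$$

(ii) The function $\psi$ is concave and strictly increasing on a half-line containing the range of $\phi$, and $\psi(v)\to\infty$ as $v\to\infty$.

The five losses of [19] are the logistic, exponential, least squares, modified least squares and $p$-norm ($p\ge2$) losses. Each satisfies Assumption 3.1, both with the auxiliary function assigned to it in [19] and with $\psi(v)=v$; see Section A.1.

3.2. *Assumptions on the data and the basis.*

ASSUMPTION 3.2. The response satisfies $Y\in\{-1,1\}$. The basis satisfies $S=-S$, and $|g(x)|\le1$ for all $g\in S$ and all $x$.

It follows that $|f(x)|\le\|f\|_1$. Let $\gamma_\phi(\beta)$ be a Lipschitz constant of $\phi$ on $[-\beta,\beta]$. With independent uniform signs $\sigma_i$, the Rademacher complexity of $S$ is

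$$R_m(S)=E\sup_{g\in S}\frac1m\sum_{i=1}^m\sigma_ig(X_i).$$

As usual, the basis functions, the estimators and the suprema under expectations are taken to be measurable.

3.3. *Main results.* For the five losses above, the following is Theorem 3.1 of [19].

THEOREM 3.1. *Let Assumptions 3.1 and 3.2 hold. Let $f_0$, $\varepsilon_k$ and $\Lambda_k$ be fixed independently of the sample and its size, and satisfy (2). Let the integers $k_m$ and the numbers $\beta_m$ be nonrandom, with*

$$k_m\to\infty,\qquad\gamma_\phi(\beta_m)\beta_mR_m(S)\to0.$$

*If Algorithm 2.1 is stopped at a possibly sample-dependent step $\hat k$ with $\hat k\ge k_m$ and $\|f_{\hat k}\|_1\le\beta_m$, then*

$$\lim_{m\to\infty}E\,Q(f_{\hat k})=\inf_{f\in\operatorname{span}(S)}Q(f).$$

The next result is not needed for consistency. It implies the rate bounds in Theorems 3.2 and 3.3 of [19], as we show in Section 5.2.

THEOREM 3.2. *Let Assumption 3.2 hold, let $\phi\ge0$ be convex, and take $\psi(v)=v$ and $f_0=0$. Suppose that for every sample, every $f\in\operatorname{span}(S)$ and every $g\in S$, the function $u\mapsto\hat Q(f+ug)$ is twice differentiable. Suppose that its second derivative at $0$ is at most $M(\|f\|_1)$, where $M$ is nonrandom and nondecreasing.*

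*Let $\varepsilon_j$ and $\Lambda_j$ be nonrandom, possibly depending on $m$, with $0<h_j<\infty$, and put $s_k=\sum_{j<k}h_j$. Then for every nonrandom $k\ge1$ and every $\bar f\in\operatorname{span}(S)$, with $b=\|\bar f\|_1$,*

$$
\begin{aligned}
E\,Q(f_k)\le{}&Q(\bar f)+2\gamma_\phi(s_k)s_kR_m(S)+\frac{b\,\phi(0)}{b+s_k}\\
&+\sum_{j=0}^{k-1}\frac{b+s_{j+1}}{b+s_k}\Big[\frac{h_j^2}{2}M(s_{j+1})+\varepsilon_j\Big].
\end{aligned}\tag{4}
$$

**4. Preparatory results.** We need one bound on the empirical risk of the iterates and one on the difference between the true and empirical risks.

4.1. *Numerical convergence.* The first lemma finds a step that raises the objective. It needs no smoothness.

LEMMA 4.1. *Let $S=-S$ and let $A$ be convex on $\operatorname{span}(S)$. If $\|\bar f-f\|_1<r$ and $t\ge0$, then some $g\in S$ satisfies*

$$A(f-tg)\ge A(f)+\frac tr\,[A(f)-A(\bar f)].$$

PROOF. We can write $\bar f-f=\sum_iw_ig_i$ as a finite sum with $g_i\in S$, $w_i\ge0$ and $\sum_iw_i=r$. Indeed, take a representation of total weight less than $r$, absorb the signs into the $g_i$, and split the missing weight equally between a basis function and its negative. Then

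$$(r+t)f=t\bar f+\sum_iw_i(f-tg_i).$$

Let $g$ be the $g_i$ for which $A(f-tg_i)$ is largest. Jensen's inequality gives $(r+t)A(f)\le tA(\bar f)+rA(f-tg)$, which is the claim. □

Reversing this step gives a convergence bound that holds for all samples at once.

LEMMA 4.2. *Let Assumptions 3.1 and 3.2 hold, and let $f_0$, $\varepsilon_k$ and $\Lambda_k$ be as in Theorem 3.1. Fix $\bar f\in\operatorname{span}(S)$ and $r_0>\|\bar f-f_0\|_1$, and put $r_k=r_0+\sum_{j<k}h_j$. There are a constant $B\ge0$ and a summable sequence $e_j\ge0$, independent of the sample and its size, such that*

$$\hat Q(f_k)-\hat Q(\bar f)\le\frac{Br_N}{r_k}+\sum_{j\ge N}e_j\qquad\text{for all }k\ge N\ge0.\tag{5}$$

PROOF. We first remove $\psi$ from (1). Choose $B$ with

$$\psi(B)\ge\psi\Big(\max_{|a|\le\|f_0\|_1}\phi(a)\Big)+\sum_j\varepsilon_j.$$

Taking $\alpha=0$ in (1) shows that $\hat Q(f_k)\le B$ for all $k$. By concavity, every chord of $\psi$ to the left of $B$ has slope at least $\kappa=\psi(B+1)-\psi(B)>0$. Hence

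$$\hat Q(f_{k+1})\le\hat Q(f_k+h_kg)+\varepsilon_k/\kappa\qquad\text{for all }g\in S.$$

This is trivial if $\hat Q(f_k+h_kg)\ge\hat Q(f_{k+1})$, and otherwise it follows from (1) and the slope bound.

Next apply (3) with $H=\sup_kh_k$, $a=Y_if_k(X_i)$ and $u=h_kY_ig(X_i)$, and average over $i$. Together with the last display, this gives

$$\hat Q(f_{k+1})\le2\hat Q(f_k)-\hat Q(f_k-h_kg)+e_k\qquad\text{for all }g\in S,\tag{6}$$

where $e_k=C(1+B)h_k^2+\varepsilon_k/\kappa$ is summable by (2).

Put $D_k=\hat Q(f_k)-\hat Q(\bar f)$. Since $\|\bar f-f_k\|_1<r_k\le r_{k+1}$, Lemma 4.1 applies to $A=\hat Q$ and $f=f_k$, with $t=h_k$ and $r=r_{k+1}$. Inserting its $g$ in (6) yields $D_{k+1}\le(1-h_k/r_{k+1})D_k+e_k$, that is,

$$r_{k+1}D_{k+1}\le r_kD_k+r_{k+1}e_k.\tag{7}$$

Summing from $N$ to $k-1$ gives $r_kD_k\le r_ND_N+r_k\sum_{j\ge N}e_j$. Finally, $D_N\le B$ because $\phi\ge0$. □

4.2. *Uniform convergence.* The following bound is standard. We give the usual proof, by symmetrization ([17], Lemma 2.3.1) and contraction ([11], Theorem 4.12, in the one-sided form of [12], Theorem 7).

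LEMMA 4.3. *Under Assumption 3.2, for every convex $\phi$ and every $\beta\ge0$,*

$$E\sup_{\|f\|_1\le\beta}[Q(f)-\hat Q(f)]\le2\gamma_\phi(\beta)\beta R_m(S).$$

PROOF. All suprema over $f$ and $f'$ are over the ball $\|\cdot\|_1\le\beta$. Write $\gamma=\gamma_\phi(\beta)$ and $\ell_f(x,y)=\phi(yf(x))$, and let $Z_1',\dots,Z_m'$ be an independent copy of the sample. Exchanging $Z_i$ and $Z_i'$ preserves the joint law. By Jensen's inequality, the left-hand side is therefore at most

$$\frac1mE\sup_f\sum_i\sigma_i[\ell_f(Z_i')-\ell_f(Z_i)]\le\frac2mE\sup_f\sum_i\sigma_i\ell_f(Z_i).$$

In the last sum we replace $\ell_f(Z_i)$ by $\gamma f(X_i)$, one index at a time. To see that this cannot lower the expectation, condition on everything except $\sigma_i$, and let $U(f)$ be the sum of the other terms. Then

$$
\begin{aligned}
2E_{\sigma_i}\sup_f[U(f)+\sigma_i\ell_f(Z_i)]
&=\sup_{f,f'}[U(f)+U(f')+\ell_f(Z_i)-\ell_{f'}(Z_i)]\\
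&\le\sup_{f,f'}[U(f)+U(f')+\gamma|f(X_i)-f'(X_i)|]\\
&=2E_{\sigma_i}\sup_f[U(f)+\sigma_i\gamma f(X_i)],
\end{aligned}
$$

where the last equality uses the symmetry between $f$ and $f'$. Finally, $S=-S$ implies $\sum_i\sigma_if(X_i)\le\beta\sup_{g\in S}\sum_i\sigma_ig(X_i)$ whenever $\|f\|_1\le\beta$. □

**5. Consistency and rates of convergence.** We now combine the bounds of Section 4.

5.1. *Consistency.*

PROOF OF THEOREM 3.1. Fix $\bar f\in\operatorname{span}(S)$ and $N$, and take $m$ so large that $k_m\ge N$. Since (5) holds for every sample and every $k\ge N$, it holds at $k=\hat k$, where $r_{\hat k}\ge r_{k_m}$. Taking expectations, and using Lemma 4.3 and $E\hat Q(\bar f)=Q(\bar f)$, we obtain

$$E\,Q(f_{\hat k})\le Q(\bar f)+2\gamma_\phi(\beta_m)\beta_mR_m(S)+\frac{Br_N}{r_{k_m}}+\sum_{j\ge N}e_j.$$

By (2), $r_{k_m}\to\infty$. Letting $m\to\infty$ and then $N\to\infty$ gives $\limsup_mE\,Q(f_{\hat k})\le Q(\bar f)$. This proves the theorem, because $\bar f$ is arbitrary and $Q(f_{\hat k})$ is never below the infimum over $\operatorname{span}(S)$. □

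5.2. *Bounds on the rate.* In Lemma 4.2 the backward and forward steps have the same length. A shorter backward step recovers the constants of [19].

PROOF OF THEOREM 3.2. Take $r_0>b$, and put $r_j=r_0+s_j$ and $D_j=\hat Q(f_j)-\hat Q(\bar f)$. For $0<t\le h_j$, let $g$ be given by Lemma 4.1 with $A=\hat Q$, $f=f_j$ and $r=r_{j+1}$. Since $\|f_j+ug\|_1\le s_{j+1}$ for $|u|\le h_j$, the function

$$q(u)=\hat Q(f_j+ug)-M(s_{j+1})u^2/2$$

is concave on $[-h_j,h_j]$. Therefore

$$\frac{q(h_j)-q(0)}{h_j}\le\frac{q(0)-q(-t)}{t}\le-\frac{D_j}{r_{j+1}}+\frac t2M(s_{j+1}).$$

By (1), it follows that

$$D_{j+1}\le\frac{r_j}{r_{j+1}}D_j+\frac{h_j(h_j+t)}2M(s_{j+1})+\varepsilon_j.$$

Letting $t\downarrow0$ gives (7) with $e_j=h_j^2M(s_{j+1})/2+\varepsilon_j$. Sum from $0$ to $k-1$, divide by $r_k$, use $D_0\le\phi(0)$, and let $r_0\downarrow b$. This bounds $D_k$ by the last two terms of (4). Taking expectations and applying Lemma 4.3 with $\beta=s_k$ completes the proof. □

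Suppose in addition that $h_j$ is nonincreasing and $\varepsilon_j\le h_j^2M(s_{j+1})/2$. Splitting the sum in (4) at any $\ell\in\{1,\dots,k\}$ bounds it by

$$\Big[\frac{b+s_\ell}{b+s_k}\,\ell h_0^2+(k-\ell)h_\ell^2\Big]M(s_k).$$

This gives Theorem 3.3 of [19], without its term $\phi(-b)/\sqrt m$ and without its restriction $Q(\bar f)\le Q(0)$.

For the logistic loss we may take $M=\gamma_\phi=1$, and $\phi(0)\le1$. If $h_j=h\le1/\sqrt m$, $\varepsilon_j\le h^2/2$ and $R_m(S)\le C_S/\sqrt m$, then the sum in (4) is at most $kh^2\le s_k/\sqrt m$. Hence

$$E\,Q(f_k)\le Q(\bar f)+\frac{(2C_S+1)s_k}{\sqrt m}+\frac b{b+s_k},$$

which implies Theorem 3.2 of [19].

**6. Conclusion.** The numerical part of the consistency theorem of Zhang and Yu reduces to two facts. Convexity supplies a basis step that raises the risk in proportion to the gap, and a bound on second differences makes the opposite step lower it. The resulting inequality (7) telescopes with constants that do not depend on the sample. It therefore applies at a data-dependent stopping time, and the standard Rademacher bound completes the proof.

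## APPENDIX

**A.1. The five loss functions.** We check Assumption 3.1. Since $y=\pm1$, we have $|f-y|=|yf-1|$, so each loss of [19] is a function of $a=yf$. All five are nonnegative, convex and continuously differentiable. If $\phi'$ has Lipschitz constant $L$ on $[a-H,a+H]$, then for $|u|\le H$,

$$\phi(a+u)+\phi(a-u)-2\phi(a)=\int_0^{|u|}[\phi'(a+t)-\phi'(a-t)]\,dt\le Lu^2.$$

The table gives a valid $L$ for each loss, together with the auxiliary function used in [19].

| Loss | $\phi(a)$ | $L$ | $\psi(v)$ |
|---|---|---|---|
| Logistic | $\ln(1+e^{-a})$ | $1/4$ | $v$ |
| Exponential | $e^{-a}$ | $e^H\phi(a)$ | $\ln v$ |
| Least squares | $(a-1)^2/2$ | $1$ | $v$ |
| Modified least squares | $\max(1-a,0)^2/2$ | $1$ | $v$ |
| $p$-norm, $p\ge2$ | $\lvert a-1\rvert^p$ | $p(p-1)(\lvert a-1\rvert+H)^{p-2}$ | $v^{2/p}/(2p-2)$ |

In every row $L\le C(1+\phi(a))$, with $C$ depending only on $H$ and the loss. For the last row, this follows from $|a-1|+H\le(1+H)\max(1,|a-1|)$. Thus (3) holds. Each listed $\psi$ is concave, strictly increasing and unbounded above. Its domain is $[0,\infty)$, or $(0,\infty)$ for the strictly positive exponential loss. This verifies condition (ii).
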